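# Optimal Kernels for Smoothing Up-Monotone Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kannan and Nolte prepare an up-monotone convex set $S\subset\mathbf R^n$ for local search by keeping those points $x$ for which a random point of a small rotated cube around $x$ lies in $S$ with a fixed probability. We ask how well this construction can work when the cube may be replaced by any log-concave distribution. If the optimal value may change by at most $\epsilon$, the least curvature that can be guaranteed is $\Theta(\sqrt n\log n/\epsilon)$.

The Euclidean ball, whose use they left open, guarantees no curvature bound at all, because it can leave corners. The worst corners have angle $2^{-n}$ up to polynomial factors, and cutting $2n$ small caps off the ball gives a distribution of optimal order.

## 1. Introduction

A set $S\subset\mathbf R^n$ is *up-monotone* if $S+Q=S$, where $Q=\mathbf R^n_+$. Kannan and Nolte [6] minimize $c\cdot x$, with $c=\mathbf 1/\sqrt n$, over an up-monotone convex set $S\subset Q$ given by a membership oracle. The running time of their local search is proportional to a curvature parameter $\delta$. They therefore first replace $S$ by
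$$M(S)=\{x: F_S(x)\ge\gamma\},\qquad F_S(x)=\Pr(x+Z\in S),$$
where $0<\gamma<1$ is fixed and $Z$ is uniform in a rotated cube. The function $F_S$ can be estimated by sampling.

The set $M(S)$ is convex whenever $Z$ has a log-concave density. We call such a $Z$ a *kernel*. Enlarging a kernel reduces the curvature $\delta$ and increases the change $\epsilon$ of the optimal value by the same factor. So the quality of its shape is measured by the product $\delta\epsilon$. Our question is how small this product can be, and which shapes achieve the minimum.

The first candidate is the ball. It is suggested in [6, Section 7] that it should produce smooth sets. We show that it does not: for $\gamma=1/2$ there is a counterexample in every dimension $n\ge3$. The failure is exponentially small, however, and at all larger scales the ball behaves like a kernel with $\delta\epsilon=O(\sqrt n\log n)$ (Theorem 1).

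The corners come from the parts of the sphere near $Q$ and $-Q$. We remove these by intersecting the ball with an explicit parallelepiped. The resulting convex body has $\delta\epsilon\le1200\sqrt n\ln n$ (Theorem 2).

Our main result is that every kernel has $\delta\epsilon\ge\sqrt n\ln n/144$ for large $n$ (Theorem 3). No symmetry, independence or normalization of the kernel is assumed.

## 2. Comparison

For a rotated cube of side $\epsilon/n$, Lemmas 11 and 12 of [6] give $\delta=O(n^{3.5}/\epsilon^2)$, under an additional hypothesis on the tangent hyperplanes of $S$. Theorem 2 needs no such hypothesis. Our subject is the smoothing step itself. We do not claim to improve on the $O^*(n^2)$ membership queries that suffice for convex optimization [10].

The closest tool in the literature is Talagrand's inequality between the first and second level coefficients of a monotone function [14]; see [5, 7] for Gaussian space. For a standard Gaussian $Z$ it bounds the Hessian of $F_S$ by $O(|\nabla F_S|\sqrt{\log(e/|\nabla F_S|)})$. From this one can deduce $\delta\epsilon=O(\sqrt n\log n)$ for that kernel. Section 4 borrows its central idea, that the partial derivatives of a monotone function are positive measures. For a convex body the second derivative is concentrated where two boundaries meet, and they may meet tangentially. This obstacle has no Gaussian counterpart.

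For Lipschitz functions, convolution gives a product of smoothness and error of order $\sqrt n$ [4]. Kornowski and Shamir [9] show that this is nearly optimal among efficient smoothers of nonconvex functions. These results do not determine our quantity, since the curvature of $M(S)$ is a ratio of second to first derivatives, and our examples must be both convex and monotone. We know of no earlier lower bound over all kernels for this problem.

Samakhoana and Grimmer [13] characterize the best smooth approximations of a convex cone when any construction is allowed. In that setting $S+\epsilon B$, with $B$ the unit ball, already has $\delta\epsilon\le1/2$. Testing membership in it is an optimization problem, however. Theorem 3 quantifies the cost of using a kernel instead.

For uniform kernels the sets $M(S)$ are a form of convolution body. The regularity of the convolution bodies of a symmetric body with itself is studied in [11].

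## 3. Smoothness

We fix $\gamma$ and, unless stated otherwise, assume $n\ge n_0(\gamma)$. Constants in $O$ and $\Omega$ depend only on $\gamma$, and $O^*$ also hides powers of $\ln n$. We write $x=x_+-x_-$ for the decomposition into positive and negative parts, and $|x|$ for the Euclidean norm.

Let $\mathcal U$ be the class of nonempty closed convex up-monotone sets. Marginals of log-concave functions are log-concave [12]. Hence for $S\in\mathcal U$ the function $F_S$ is log-concave. It is also continuous and nondecreasing, and it tends to $1$ in direction $\mathbf 1$. It follows that
$$x\in M(S),\ t>0\quad\Longrightarrow\quad F_S(x+t\mathbf 1)>\gamma. \tag{1}$$

**Definition 1** *A closed convex set $M$ is $(\lambda,r)$-smooth if every border point $x$ has a unit vector $\nu$ such that $x+v\in M$ whenever $|v|\le r$ and $\nu\cdot v\ge\lambda$. It is $\delta$-smooth if $\nu$ can be chosen so that $x+v\in M$ whenever $\nu\cdot v\ge\delta|v|^2$.*

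These are the notions of [6], stated without assuming a gradient. The restriction $r\le1$ made there is immaterial for $\delta\ge1$. A set is $\delta$-smooth exactly when it is a union of closed balls of radius $1/(2\delta)$.

**Definition 2** *A kernel $Z$ is a $(\delta,\epsilon)$-kernel if, for every $S\in\mathcal U$ with $S\subset Q$, the set $M(S)$ is $\delta$-smooth and $|\min_{M(S)}c\cdot x-\min_S c\cdot x|\le\epsilon$.*

In that case $tZ$ is a $(\delta/t,t\epsilon)$-kernel for every $t>0$. Both upper bounds will come from the following criterion. Put
$$\theta=10\sqrt{(\ln n)/n},\qquad \kappa=2n\theta=20\sqrt{n\ln n}.$$

**Lemma 1** *Let $Z$ be a bounded kernel with $\Pr(|Z|_\infty>3\theta)\le1/n$, and let $0\le\xi\le1/n$. Suppose that for every smooth nondecreasing $f:\mathbf R^n\to[0,1]$ there is a $C^1$ vector field $G$ such that $F(x)=\mathbf Ef(x+Z)$ satisfies everywhere*
$$|\nabla F-G|\le\xi,\qquad\|DG\|\le\kappa(|G|+1/n).$$
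*Then for every $S\in\mathcal U$ we have $S+3\theta\mathbf 1\subset M(S)\subset S-3\theta\mathbf 1$. Moreover, every border point $x$ of $M(S)$ has a unit vector $\nu$ with*
$$\nu\cdot v\ge2\kappa|v|^2+\xi(\ln n)|v|\quad\Longrightarrow\quad x+v\in M(S).$$

**Proof:** The inclusions follow from up-monotonicity and $1/n<\min(\gamma,1-\gamma)$.

For $|v|\le1/\kappa$, Grönwall's inequality gives $|G(x+v)-G(x)|\le2\kappa|v|(|G(x)|+1/n)$. Integrating, with $g=G(x)$, we get
$$|F(x+v)-F(x)-g\cdot v|\le\kappa(|g|+1/n)|v|^2+\xi|v|. \tag{2}$$
Taking $v$ of length $1/(2\kappa)$ parallel to $g$ shows $|g|=O(\kappa)$. Let $f$ run through mollifications of the indicator of $S$, and pass to a convergent subsequence of the vectors $g$. This proves (2) for $F=F_S$ and some vector $g$.

At the border point we have $F_S(x)=\gamma$ and $x+3\theta\mathbf 1\in S$. Hence $F_S(x+6\theta\mathbf 1)\ge1-1/n$. Since $6\theta\mathbf 1=60\sqrt{\ln n}\,c$, log-concavity shows that the right derivative of $F_S$ at $x$ in direction $c$ is $\Omega(1/\sqrt{\ln n})$. By (2), $|g|\ge1/\ln n$.

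Take $\nu=g/|g|$. Any $v$ satisfying the stated inequality has $|v|\le1/\kappa$, and (2) gives $F_S(x+v)\ge\gamma$. □

## 4. The ball

**Theorem 1** *Let $Z$ be uniform in $B$.*

*(a) For every $S\in\mathcal U$, the set $M(S)$ is within Hausdorff distance $30\sqrt{\ln n}$ of $S$. It is $(\lambda,r)$-smooth whenever*
$$\lambda\ge40\sqrt{n\ln n}\;r^2+n^22^{-n}r.$$

*(b) Let $k\ge2$ be the least integer with $2^{-k}<\gamma$. There is $b=b(\gamma)>0$ with the following property. For every $n>k$ there is an $S\in\mathcal U$, $S\subset Q$, such that $M(S)$ fails to be $(b2^{-n}r,\,r)$-smooth for all sufficiently small $r$. In particular, $M(S)$ is not $\delta$-smooth for any $\delta$.*

Let $U$ be uniform on the unit sphere. For a unit vector $w$ we have $\Pr(|w\cdot U|\ge t)\le2e^{-nt^2/2}$ [1]. We separate the neighbourhood of $\pm Q$ by the $n^2$-Lipschitz cutoff
$$\chi(u)=\min\{1,\ (n^2\min(|u_+|,|u_-|)-1)_+\}.$$
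If $\chi(u)<1$, then $u\le2n^{-2}\mathbf 1$ or $-u\le2n^{-2}\mathbf 1$. Write $U$ as a normalized Gaussian vector, whose length exceeds $3\sqrt n$ with probability at most $e^{-2n}$. This gives
$$\Pr(\chi(U)<1)\le2\left(\tfrac12+3n^{-3/2}\right)^n+e^{-2n}\le4\cdot2^{-n}. \tag{3}$$

Fix a smooth nondecreasing $f:\mathbf R^n\to[0,1]$ and a point $x$, and define
$$G(x)=n\,\mathbf E[\chi(U)f(x+U)\,U],\qquad p=\chi(U)\nabla f(x+U)\ge0.$$
We first show that $p$ cannot concentrate on a small cap, however steep $f$ is.

**Lemma 2** *For every unit vector $w$, $\ \mathbf E[\,|p|_1;\ |w\cdot U|>\theta\,]=O(n^{-7})$.*

**Proof:** On the support of $\chi$ consider the vector field
$$V(u)=\mathbf 1+\frac{|u_-|_1}{|u_+|^2}\,u_++\frac{|u_+|_1}{|u_-|^2}\,u_-.$$
It satisfies $V\ge\mathbf 1$, and it is tangent to the sphere because $V(u)\cdot u=0$. Since $|u_\pm|\ge n^{-2}$, we have $|V|=O(n^{2.5})$ and $\|DV\|=O(n^{4.5})$ almost everywhere.

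Let $\psi$ be the product of $\chi$ with the function that rises linearly from $0$ to $1$ as $|w\cdot u|$ goes from $\theta/2$ to $\theta$. Then $\psi V$ is a Lipschitz tangent field. Its spherical divergence is $O(n^{5.5})$, and its support has probability at most $2n^{-12.5}$. Since $\nabla f\ge0$,
$$\mathbf E[\psi|\nabla f|_1]\le\mathbf E[\psi V\cdot\nabla f]=-\mathbf E[f\operatorname{div}(\psi V)]=O(n^{-7}).\qquad\square$$

**Lemma 3** *For all unit vectors $v,w$, $\ n\,\mathbf E[\,|p\cdot v|\,|U\cdot w|\,]\le\kappa|G(x)|+n^{-4}$.*

**Proof:** Let $\bar p=\mathbf Ep$, and let $e$ be a unit vector with $e\cdot\bar p=|\bar p|$. The tangent field $e-(e\cdot u)u$ has divergence $-(n-1)\,e\cdot u$. Multiplying it by $\chi$ and integrating by parts on the sphere gives
$$|\bar p|=\tfrac{n-1}{n}\,e\cdot G(x)-\mathbf E[f\,e\cdot\nabla\chi]+\mathbf E[(e\cdot U)(U\cdot p)],$$
where $\nabla\chi$ is the spherical gradient. The middle term is $O(n^22^{-n})$ by (3).

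If $|e\cdot U|\le\theta$ and $|U|_\infty\le\theta$, the last integrand is at most $\theta^2|p|_1$. The remaining $U$ contribute $O(n^{-6})$, by $n+1$ applications of Lemma 2. As $p\ge0$, we have $\mathbf E|p|_1\le\sqrt n\,|\bar p|$. Since $\theta^2\sqrt n\le1/2$, we conclude
$$|\bar p|\le2|G(x)|+O(n^{-6}).$$
Positivity also gives $\mathbf E|p\cdot v|\le\bar p\cdot(v_++v_-)\le|\bar p|$. By Lemma 2, the quantity to be estimated is therefore at most $n\theta|\bar p|+O(n^{-6})$. □

**Proof of Theorem 1(a):** The divergence theorem gives $\nabla F(x)=n\,\mathbf E[f(x+U)U]$. So $|\nabla F-G|\le4n2^{-n}$ by (3). Also $w\cdot DG(x)v=n\,\mathbf E[(p\cdot v)(U\cdot w)]$. By Lemma 3 we may apply Lemma 1 with $\xi=4n2^{-n}$. □

### 4.1. A set that keeps a corner

The idea is to let the border of $S$ coincide with the sphere on an open piece of $-Q$.

**Proof of Theorem 1(b):** Let $P=\{z:z_1,\dots,z_k\ge-t\}$. As $t$ goes from $0$ to $1$, $F_P(0)$ goes from $2^{-k}$ to $1$. Choose $t>0$ with $F_P(0)=\gamma$, and let
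$$S=P\cap(B+Q)=\{z\in P:|z_-|\le1\}.$$
A translate of $S$ lies in $Q$, and $F_S(0)=\gamma$. Put $v=(e_1-e_2)/\sqrt2$. By symmetry and log-concavity, $F_P(\pm hv)\le\gamma$ for all $h$.

Let $W$ be the interior of $P\cap(-Q)$. Then $W\setminus B\subset P\setminus S$. The radial function of $B+hv$ is $1+h\,u\cdot v+O(h^2)$. Polar coordinates therefore give, as $h\downarrow0$,
$$F_S(\pm hv)\le\gamma-(1-o(1))\,hnJ,\qquad J=\mathbf E[(U\cdot v)_+;\ U\in W].$$
The signs of the $U_i$ are independent of their absolute values, so
$$J=2^{-n-1/2}\,\mathbf E\big[(|U_2|-|U_1|)_+;\ |U_1|,\dots,|U_k|<t\big].$$
This is positive for each $n>k$. As $n\to\infty$, the first $k$ coordinates of $\sqrt nU$ and of $\sqrt nZ$ converge to independent standard Gaussians, and $\sqrt n\,t$ has a positive limit. Hence $J=\Omega(2^{-n}/\sqrt n)$ for all $n>k$. For some $b=b(\gamma)\le1$ and all small $h>0$ we thus have
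$$F_S(\pm hv)\le\gamma-4b\sqrt n\,2^{-n}h.$$
In particular $0$ is a border point of $M(S)$.

Let $\nu$ be any unit vector and $\lambda=b2^{-n}r$. For one choice of sign, $y=\pm\frac r2v+\lambda\nu$ satisfies $|y|\le r$ and $\nu\cdot y\ge\lambda$. The Lipschitz constant of $F_S$ is at most $\mathrm{vol}_{n-1}(B^{n-1})/\mathrm{vol}_n(B)\le\sqrt n$. So for small $r$,
$$F_S(y)\le\gamma-2\sqrt n\,\lambda+\sqrt n\,\lambda<\gamma.\qquad\square$$

### 4.2. Trimming the ball

A new facet with normal in $\pm Q$ could again coincide with the border of $S$. We therefore cut only along normals that have coordinates of both signs. Let
$$a_1=(\mathbf 1-2e_1)/\sqrt n,\qquad a_i=(e_i-e_1)/\sqrt2\quad(2\le i\le n),$$
$$K=\{z\in B:\ |a_i\cdot z|\le\theta\text{ for all }i\}.$$

**Theorem 2** *Let $Z$ be uniform in $K$. For every $S\in\mathcal U$, the set $M(S)$ is $40\sqrt{n\ln n}$-smooth and within Hausdorff distance $30\sqrt{\ln n}$ of $S$. Thus $Z$ is a $(\delta,\epsilon)$-kernel with $\delta\epsilon=1200\sqrt n\ln n$.*

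**Proof:** For $z\in K$, the identity $(n-2)z_1=\sqrt n\,a_1\cdot z-\sum_{i\ge2}(z_i-z_1)$ gives $|z_1|\le1.5\,\theta$. Hence $|z|_\infty\le3\theta$ and $|\mathbf 1\cdot z|\le(\sqrt n+3)\theta$. If also $|z|=1$, then $|z|_1\ge1/(3\theta)$. So $|z_+|_1$ and $|z_-|_1$ are both at least $1$, and $\chi(z)=1$.

Let $\omega=\mathrm{vol}\,K/\mathrm{vol}\,B\ge1-2n^{-49}$. For each of the $2n$ vectors $a=\pm a_i$ let $D_a=\{z\in B:a\cdot z=\theta\}$. By the divergence theorem,
$$\omega\nabla F(x)=n\,\mathbf E[f(x+U)U;\ U\in K]+\sum_a\frac a{\mathrm{vol}\,B}\int_{K\cap D_a}f(x+z)\,dz. \tag{4}$$
The first term differs from $G(x)$ by at most $2n^{-48}$. By Lemma 3, its Jacobian has norm at most $\kappa|G(x)|+n^{-4}$.

Each $D_a$ is a ball of dimension $n-1$ and radius $\sqrt{1-\theta^2}$. Its volume and the measure of its relative boundary are both at most $n^{-48}\,\mathrm{vol}\,B$. It is parallel to a vector $V\ge\mathbf 1$ with $|V|\le n$, namely $\mathbf 1$ or $(n-1,1,\dots,1)$. The divergence theorem in $D_a$ gives
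$$\int_{D_a}|\nabla f|_1\le\int_{D_a}V\cdot\nabla f\le n^{-47}\,\mathrm{vol}\,B.$$
So the sum in (4) and its Jacobian are both $O(n^{-46})$. Altogether $\|\nabla^2F\|\le\kappa(|\nabla F|+1/n)$. Apply Lemma 1 to the field $\nabla F$, with $\xi=0$. □

Replacing $Z$ by $Z-3\theta\mathbf 1$ ensures $M(S)\subset S$, as wanted in [6], and at most doubles $\epsilon$.

## 5. A lower bound for all kernels

**Theorem 3** *Every $(\delta,\epsilon)$-kernel satisfies $\delta\epsilon\ge\sqrt n\ln n/144$.*

We will construct a set $T$ that contains $Z$ with probability barely above $\gamma$, and for which this probability hardly changes under bounded translations. Adding two coordinate constraints to $T$ then creates a corner that can be rounded only by the far tails of those two coordinates. Smoothness forces these tails to be long, and long tails move the optimum of the orthant.

Rescale so that $\delta=1/2$. Given any $S\in\mathcal U$, the sets $S_k=S\cap(Q-k\mathbf 1)$ are translates of sets covered by Definition 2, and $F_{S_k}\uparrow F_S$. By (1), $M(S)$ is the closure of $\bigcup_kM(S_k)$. Consequently
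$$M(S)\text{ is a union of closed unit balls for every }S\in\mathcal U, \tag{5}$$
and $\inf_{M(S)}c\cdot x\ge\inf_Sc\cdot x-\epsilon$.

For $S=\{c\cdot x\ge0\}$ the last inequality shows that the number $q$ with $\Pr(c\cdot Z\ge q)=\gamma$ is at most $\epsilon$. There is also a $y\in M(Q)$ with $c\cdot y\le\epsilon$. Replace $Z$ by $Z+y$, which preserves (5). Writing $\bar z=\frac1n\sum_i z_i$, we now have
$$\Pr(Z\ge0)\ge\gamma=\Pr(\bar Z\ge m)\qquad\text{for some }0\le m\le2\epsilon/\sqrt n. \tag{6}$$
It remains to deduce $m\ge(\ln n)/36$ from (5) and (6).

We use two standard facts.

* **(F1)** A log-concave density on $\mathbf R^k$ with mean zero and identity covariance is at most $C_ke^{-|y|/C_k}$, where $C_k$ depends only on $k$ (see [8]). In particular, a real log-concave variable with standard deviation $\sigma$ has density $O(1/\sigma)$.
* **(F2)** If $X$ is such a real variable and $\Pr(X\ge q)=\gamma$, then $[q-t,q]$ and $[q,q+t]$ both have probability $\Omega(\min(1,t/\sigma))$.

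Fact (F2) is Chebyshev's inequality when $t/\sigma$ exceeds a large constant. For smaller $t$ it then follows from the log-concavity of $\Pr(X\le u)$ and $\Pr(X\ge u)$.

### 5.1. Smoothness forces long tails

**Lemma 4** *Let $T\in\mathcal U$ and $\beta\le\gamma$. Suppose $F_T(0)\ge\gamma$ and $F_T\le\gamma+\beta$ on $8B$. Put $\tau_i(y)=\Pr(Z\in T,\ Z_i\le y)$. Then for all $i$ with at most one exception,*
$$\tau_i(y+t)\le3\cdot81^t\,(\tau_i(y)+\beta)\qquad(y\in\mathbf R,\ t\ge0).$$

**Proof:** Let $x\ge0$ maximize $F_T$ on $8B$, and write $F_T(x)=\gamma+2\zeta$. By (1), $0<2\zeta\le\beta$. The function $r\mapsto\max_{rB}\ln F_T$ is concave, so on $10B$ we have
$$F_T\le(\gamma+2\zeta)(1+2\zeta/\gamma)^{1/4}\le\gamma+3\zeta.$$
Let $T'=T-x\supset T$, and define $\tau_i'$ from $T'$ as $\tau_i$ was defined from $T$. These functions are continuous and log-concave, and $\tau_i\le\tau_i'\le\tau_i+\beta$. Choose $y_i$ with $\tau_i'(y_i)=\zeta$.

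For $i\ne j$ consider $S=T'\cap\{z_i\ge y_i,\ z_j\ge y_j\}$. Then $0\in M(S)$, so by (5) there is $o\in B$ with $o+B\subset M(S)$. One of $o_i,o_j$ is less than $3/4$, say $o_i$. The point $v=o-e_i$ lies in $M(S)$, and it has $|v|\le2$ and $v_i<-1/4$.

The events $\{Z+v\in S\}$ and $\{Z\in T',\ Z_i\le y_i+1/4\}$ are disjoint, and both imply $Z+v_+\in T'$. Therefore
$$\gamma+\tau_i'(y_i+1/4)\le F_T(x+v_+)\le\gamma+3\zeta.$$
Since the pair was arbitrary, $\tau_i'(y_i+1/4)\le3\zeta$ for all $i$ but at most one.

For such $i$ we get $\tau_i'(y+1/4)\le3\max(\tau_i'(y),\zeta)$ for every $y$. This follows from monotonicity if $y\le y_i$, and from log-concavity otherwise. Iterate $\lceil4t\rceil$ times. □

### 5.2. Sets that are insensitive to translation

Define the *sensitivity* of $T\in\mathcal U$ by
$$s(T)=\sup_{|v|\le8}\Pr(Z+v\in T,\ Z\notin T).$$
Clearly $s(T\cap T')\le s(T)+s(T')$. We obtain sets of small sensitivity by intersecting many rarely violated constraints on disjoint blocks of coordinates, in the spirit of the tribes function [3]. Here the constraints must be halfspaces, and they must be adapted to an arbitrary kernel. The first step is to exclude degenerate blocks.

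**Lemma 5** *There is $\sigma_0=\sigma_0(\gamma)>0$ such that $v\cdot Z$ has standard deviation at least $\sigma_0$ for every unit vector $v$ with a zero coordinate.*

**Proof:** Let $v_j=0$, and let $d$ be the standard deviation in question. Put $t=1/50$ and
$$a=e_j+v_+,\quad a'=e_j+v_-,\quad X=a\cdot Z,\quad X'=a'\cdot Z+\mathbf E[v\cdot Z].$$
There is a log-concave $Y\in\mathbf R^2$ with mean zero and identity covariance such that $X=\mathbf EX+\sigma Y_1$ and $|X-X'|\le d|Y|$. We split according to $k-1<|Y|\le k$ and use (F1). For every real $u$ this gives
$$\Pr\big(|X-X'|>t,\ |X-u|\le|X-X'|\big)\le\min(1,d/\sigma)\sum_{k>t/d}4k^2C_2e^{-(k-1)/C_2}.$$

Let $\Pr(X\ge q)=\gamma$, and suppose $d<\sigma_0$ with $\sigma_0$ small. By (F2), the bound above is less than both $\Pr(q-t\le X\le q)$ and $\Pr(q\le X\le q+t)$. Using it with $u=q-t$ and $u=q+t$, we get
$$\Pr(X,X'\ge q-2t)\ge\gamma,\qquad\Pr(X'\ge q+2t)<\gamma.$$
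Also $\Pr(X\ge q+2t)<\gamma$.

Let $S\in\mathcal U$ be the intersection of two halfspaces for which $Z\in S$ means $X,X'\ge q-2t$. Then $0\in M(S)$, while $a\cdot x\ge-4t$ and $a'\cdot x\ge-4t$ on $M(S)$. By (5) there is $o\in B$ with $o+B\subset M(S)$. Hence
$$\sqrt5=|a+a'|\ge(a+a')\cdot o\ge|a|+|a'|-8t\ge1+\sqrt2-0.16,$$
which is false. □

Put $\eta=10/n$. The next lemma finds a constraint that is violated with probability $\eta$, and that can be tightened by much more than $\eta$ before this probability doubles. The exponent $1/4$ is the exponent $2/(k+1)$ familiar from caps of convex bodies [2], in dimension $k=8$.

**Lemma 6** *Let $P$ be convex with $\Pr(Z\in P)\ge\gamma$, and let $I$ be a set of $8$ coordinates. There are a unit vector $a\ge0$ supported on $I$, a real number $t$, and $w>0$ with $1/w=O^*(\eta^{-1/4})$, such that*
$$\Pr(Z\in P,\ a\cdot Z<t)=\eta,\qquad\Pr(Z\in P,\ a\cdot Z<t+w)\le2\eta.$$

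**Proof:** Let $\Sigma$ be the covariance of $Z_I$, and let $Y=\Sigma^{-1/2}(Z_I-\mathbf EZ_I)$. Lemma 5 gives $\|\Sigma^{-1/2}\|\le1/\sigma_0$. Put $D=\ln^2n$. By (F1), $\Pr(|Y|>D)\le\eta/4$. Also by (F1), there is $h=\Theta(\eta^{1/4})$ such that $Y$ lies in any given ball of radius $\sqrt{2h}$ with probability at most $\eta/2$.

Define
$$\phi=(3D/\sigma_0)\,\mathbf 1\cdot Z_I-|Y|^2,$$
and choose $r$ with $\Pr(Z\in P,\ \phi<r)=\eta/2$. The ball of radius $D$ in $\mathbf R^8$ is covered by $O^*(1/\eta)$ balls of radius $\sqrt h$ centered in it. So some center $y$ satisfies
$$\Pr(Z\in P,\ \phi<r,\ |Y-y|^2\le h)\ge\eta^3.$$

The variable $\ell=\phi+|Y-y|^2$ is an affine function of $Z_I$. Its gradient $(3D/\sigma_0)\mathbf 1-2\Sigma^{-1/2}y$ has all entries in $[D/\sigma_0,\,5D/\sigma_0]$. The function $H(u)=\Pr(Z\in P,\ \ell<u)$ is continuous and log-concave, and $H(r+h)\ge\eta^3$.

On the other hand, $\ell<r+2h$ implies $\phi<r$ or $|Y-y|^2<2h$. Thus $H(r+2h)\le\eta$. Choose $u\ge r+2h$ with $H(u)=\eta$. Since $H(u-h)\ge\eta^3$, log-concavity gives
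$$H\Big(u+\frac h{3\ln(1/\eta)}\Big)\le e^{2/3}\eta\le2\eta.$$
Dividing $\ell$ by the length of its gradient, which is $O^*(1)$, completes the proof. □

**Proposition 1** *Let $N=\lfloor(1-\gamma)/\eta\rfloor$. There are sets $\mathbf R^n=P_0\supset P_1\supset\dots\supset P_N$ in $\mathcal U$ with $\Pr(Z\in P_j)=1-j\eta$ and $s(P_j)=O^*(n^{-1/4})$.*

**Proof:** Since $N\le n/10$, there are $N$ disjoint blocks of $8$ coordinates. Apply Lemma 6 to $P_{j-1}$ and the $j$th block, and put $P_j=P_{j-1}\cap\{a_j\cdot z\ge t_j\}$. The vectors $a_j$ are orthonormal. Let $w$ be the least of the widths obtained.

Fix $j$. The function
$$\Psi(y)=\ln\Pr(a_k\cdot Z+y_k\ge t_k\text{ for all }k\le j)$$
is concave, nondecreasing, and finite near $0$. Let $g\ge0$ be a supergradient at $0$. Tightening the $k$th constraint by $w$ loses probability at most $\eta$, even within the larger set $P_{k-1}$. Hence
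$$wg_k\le\Psi(0)-\Psi(-we_k)\le2\eta/\gamma,$$
and $|g|=O^*(\sqrt N\,\eta^{3/4})=O^*(n^{-1/4})$. For $|v|\le8$, orthonormality now gives
$$\Pr(Z+v\in P_j,\ Z\notin P_j)\le F_{P_j}(v_+)-F_{P_j}(0)\le e^{8|g|}-1.\qquad\square$$

### 5.3. Proof of Theorem 3

We may assume $m\le\ln n$. Let $\sigma$ be the standard deviation of $\bar Z$. It can be arbitrarily large, so we measure probabilities in units of $\alpha=\min(1,1/\sigma)$. By (6), (F1) and (F2),
$$\Pr(\bar Z\ge-1)\le\gamma+O^*(\alpha),\qquad\Pr(\bar Z\ge m+1)\le\gamma-\Omega(\alpha). \tag{7}$$

The function $\varphi(z)=|z_-|_1/n$ is convex, nonincreasing and $n^{-1/2}$-Lipschitz. It vanishes on $Q$, and $\varphi(z)\le1$ implies $\bar z\ge-1$. So (6) and (7) give
$$\Pr(0<\varphi(Z)\le1)=O^*(\alpha). \tag{8}$$
By the pigeonhole principle there is $t\in[0,n^{-1/4}]$ with
$$\Pr\big(t<\varphi(Z)\le t+8/\sqrt n\big)=O^*(\alpha n^{-1/4}).$$
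The set $T_0=\{\varphi\le t\}\in\mathcal U$ then has $\Pr(Z\in T_0)\ge\gamma$ and $s(T_0)=O^*(\alpha n^{-1/4})$.

Next we bring the probability down to about $\gamma$ by intersecting with a second set $T_1$.

* If $\sigma\ge1$, take $T_1=\{\bar z\ge u\}$, with $u$ chosen so that $\Pr(Z\in T_0\cap T_1)=\gamma$. By (F1), $s(T_1)=O(\alpha/\sqrt n)$.
* If $\sigma<1$, then $\alpha=1$. Take for $T_1$ the last set $P_j$ of Proposition 1 with $\Pr(Z\in T_0\cap P_j)\ge\gamma$. This probability is at most $\gamma+\eta$.

In both cases $T=T_0\cap T_1$ satisfies the hypotheses of Lemma 4 with $\beta=O^*(\alpha n^{-1/4})$.

We compare the functions $\tau_i$ at two points. At most $n\varphi(z)$ coordinates of $z$ are $\le-1$. So by (8),
$$\frac1n\sum_i\tau_i(-1)\le\mathbf E[\varphi(Z);\ Z\in T]=O^*(\alpha n^{-1/4}).$$

By (7), the event $\{Z\in T,\ \bar Z<m+1\}$ has probability $\Omega(\alpha)$. On this event $|Z_+|_1/n<m+2$, so at least $n/2$ coordinates are at most $2m+4$. Even with the exceptional index $i_0$ of Lemma 4 omitted,
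$$\frac1n\sum_{i\ne i_0}\tau_i(2m+4)=\Omega(\alpha).$$

Lemma 4 now yields $\alpha\le81^{2m+5}\,O^*(\alpha n^{-1/4})$. Therefore
$$m\ge\frac{\ln n}{8\ln81}-O(\ln\ln n)\ge\frac{\ln n}{36}.$$
With (6) and $\delta=1/2$, this gives $\delta\epsilon\ge m\sqrt n/4\ge\sqrt n\ln n/144$. □

## 6. Open Problems

We have kept $\gamma$ fixed, as in [6]. Some restriction on $\gamma$ is necessary. To see this, let $Z$ be standard Gaussian, let $x$ be a border point of $M(S)$, and put $d=\mathrm{dist}(x,S)$ and $g=\nabla\ln F_S(x)$.

The function $\ln F_S(y)+|y|^2/2$ is convex, so $M(S)$ contains the ball of radius $|g|$ around $x+g$. This center is the conditional mean of $x+Z$ given $x+Z\in S$. It therefore lies in $S$, and $|g|\ge d$. Comparing $S$ with an orthant and a halfspace gives $4^{-n}e^{-d^2}\le\gamma\le e^{-d^2/2}$. For $\gamma=e^{-2n}$ we get $d=\Theta(\sqrt n)$ and hence $\delta\epsilon=O(1)$.

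Such a threshold is useless for direct sampling. It remains open how the optimal product falls from $\sqrt n\log n$ to a constant as $\gamma$ decreases.

We also do not know whether, for fixed $\gamma$, the optimal product divided by $\sqrt n\ln n$ converges. Finally, the same question can be asked for sets that are monotone with respect to other cones, such as the positive semidefinite cone. Section 5 uses the coordinates of the orthant throughout.
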